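\documentclass[prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Spectral statistics of a spatially extended Floquet model at large finite local dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spectral form factor $K(t)$ of the random phase model on a periodic lattice of $V=L^d$ sites, at any fixed coupling $\eps>0$. Chan, De Luca and Chalker mapped $K(t)$ to a Potts model by sending the local dimension $q$ to infinity at fixed $t$ and $L$. We treat large but finite $q$. For $t$ and $L$ above a constant and $t\le\min(c\sqrt q,V)$, we prove that the Potts model gives the exponent governing departures from random matrix theory, with a small relative error that is uniform in the volume. For large $q$ and $L\ge2\ln q$ we prove the ramp $K(t)\simeq t$ throughout $C\ln V\le t\le cq$, which allows volumes exponentially large in $q$. Here $c$ and $C$ depend on $d$ and $\eps$. As $q\to\infty$ with $2\ln q\le L\le e^{o(\sqrt q)}$, the time at which this ramp begins is asymptotic to $(\ln L)/\eps$ for $d=1$ and to $(\ln L)/(2\eps)$ for $d\ge2$. The proofs rest on an exact cancellation, due to unitarity, of local defects in the pairing of many-body paths.
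\end{abstract}

\maketitle

Random matrix theory (RMT) is expected to describe the level correlations of chaotic quantum systems \cite{BGS}. The usual explanation writes these correlations as a sum over pairs of closed paths and keeps the pairs related by a translation in time \cite{Berry}. The remaining pairs are far more numerous, and the hard part of a derivation is to show that they cancel.

In a many-body system with local interactions, the translation can vary from place to place. Chan, De Luca and Chalker made this precise for a lattice of $q$-state spins now called the random phase model \cite{CDC}. When $q\to\infty$ at fixed time and system size, its spectral form factor becomes the partition function of a Potts model, whose spins are the local translations. Later work obtained higher moments \cite{Lyapunov} and scaling functions for the approach to RMT \cite{CSHD}, again sending $q$ to infinity first. Finite $q$ has been studied by numerics and by approximate treatments of the pairing \cite{GC,YGC}. A recent introduction is Ref.~\cite{Lectures}.

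The purpose of this paper is to remove that order of limits. The obstacle is easily stated. At time $t$, the diagrams omitted from the Potts model have a total absolute weight per site that is small only as a power of $1/q$, while the Potts contribution per site decays exponentially in $t$. A term-by-term estimate therefore loses the Potts contribution once $t\gg\ln q$, and gives no ramp in volumes larger than a power of $q$. We show that the omitted diagrams cancel, apart from a remainder that itself decays exponentially in $t$ over the ranges of time specified below.

For a Floquet operator $W$ and a positive integer $t$, the form factor and its moments are
\begin{equation}
K(t)=K_1(t),\qquad K_k(t)=\big\langle|\Tr W^t|^{2k}\big\rangle ,
\end{equation}
where the brackets denote an ensemble average. For a Haar unitary of dimension at least $kt$ one has $K_k(t)=k!\,t^k$ \cite{DS}. The case $K(t)=t$ is the ramp.

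The model is that of Ref.~\cite{CDC}, on the lattice $\Lambda=(\Z/L\Z)^d$ with $V=L^d$ sites. We have $W=W_2W_1$, where $W_1=\bigotimes_xU_x$ is a product of independent $q\times q$ Haar unitaries and
\begin{equation}
W_2|a\rangle=\exp\Big(i\sum_{xy}\varphi^{xy}_{a_x,a_y}\Big)|a\rangle ,\qquad a\in\{1,\dots,q\}^\Lambda .
\end{equation}
The sum is over nearest-neighbour bonds. The phases are independent centred Gaussians of variance $\eps$, one for each bond and each pair of labels. We fix $d\ge1$ and $\eps>0$. All constants may depend on them, but never on $q$, $t$ or $L$.

To state the results, put
\begin{equation}
\nu=\begin{cases}1,&d=1,\\ 2d,&d\ge2,\end{cases}\qquad
X=V(t-1)e^{-\nu\eps t},\qquad u=\frac{t^2}{q}+te^{-\eps t/2}.
\end{equation}
In the Potts model a broken bond has weight $e^{-\eps t}$. The elementary excitation is a domain wall for $d=1$ and a single misaligned site for $d\ge2$. It breaks $\nu$ bonds, and $X$ is the total weight of such excitations.

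\begin{theorem}\label{thm1}
There are $u_0>0$ and $L_0$ such that the following holds whenever $L\ge L_0$, $2\le t\le V$ and $u\le u_0$. For $d\ge2$,
\begin{equation}\label{Kd}
K(t)=t\,e^{X+O(uX)} .
\end{equation}
For $d=1$,
\begin{equation}\label{K1}
K(t)=e^{X+O(uX)}+\sum_{l=1}^{t-1}e^{-X/(t-1)+O(uX)} ,
\end{equation}
where the error terms inside the sum may be complex and may depend on $l$.
\end{theorem}

There is no upper limit on $L$. One may take the thermodynamic limit at fixed $q$ and $t\ge2$ with $u$ small, and then $V^{-1}\ln K(t)$ is $(t-1)e^{-\nu\eps t}[1+O(u)]$ for all large $L$. This remains true when $e^{-\nu\eps t}$ is smaller than every power of $1/q$. If $X$ stays bounded, $t\to\infty$ and $t^2/q\to0$, Eq.~(\ref{Kd}) gives $K(t)/t\sim e^X$. This is the scaling form found in Ref.~\cite{CSHD} with $q\to\infty$ taken first.

The second result reaches a fixed fraction of the Heisenberg time $q$ of a single site, and includes the higher moments.

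\begin{theorem}\label{thm2}
For each $\eta>0$ there are $c>0$, $t_0$ and $L_0$ such that, if $L\ge L_0$, $t\ge t_0$, $1\le k\le t$ and $kt\le cq$, then
\begin{equation}\label{Kk}
\left|\frac{K_k(t)}{k!\,t^k}-1\right|\le\exp\Big(Ve^{-(\nu\eps-\eta)t}+kt\,e^{-L}\Big)-1 .
\end{equation}
\end{theorem}

Take $\eta=\nu\eps/2$, with the corresponding $c$. For large $q$ and $L\ge2\ln q$, the theorem gives
\begin{equation}\label{ramp}
K(t)=t\,\big[1+O(V^{-1/2}+q^{-1})\big]\qquad\text{for}\qquad\frac{3\ln V}{\nu\eps}\le t\le cq .
\end{equation}
This window survives in volumes exponentially large in $q$. With the same $c$, define the Thouless time $t_{\rm Th}$ as the least positive integer such that $|K(t)/t-1|\le1/2$ for all $t_{\rm Th}\le t\le cq$.

\begin{corollary}
Let $q\to\infty$ with $L\ge2\ln q$ and $\ln L=o(q)$.

(i) For each fixed $\beta>1$, $K(t)/t\to1$ uniformly for $\beta\ln V/(\nu\eps)\le t\le cq$. If $t$ lies in this range and $t=o(q)$, then $\Tr W^t/\sqrt t$ converges in law to a standard complex Gaussian.

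(ii) If in addition $\ln L=o(\sqrt q)$, then
\begin{equation}\label{tTh}
t_{\rm Th}=\frac{\ln V+(1+o(1))\ln\ln V}{\nu\eps}.
\end{equation}
\end{corollary}

For $d=1$ the leading term of (\ref{tTh}) is the value $(\ln L)/\eps$ of Ref.~\cite{CDC}. For $d\ge2$ it is $(\ln L)/(2\eps)$. The size-independent time reported for $d\ge2$ in Ref.~\cite{CDC} marks the ordering transition of the Potts model. Dilute excitations keep $K(t)/t$ large beyond that transition, as was seen at infinite $q$ in Ref.~\cite{CSHD}.

We next outline the derivation. Complete proofs are in the supplementary material. At each site, the Haar average pairs the gates in $\Tr W^t$ with those in its complex conjugate. A pairing has two kinds of defect. \emph{Marks} are places where it differs from a rigid Gaussian contraction. After summing over their internal structure, they cost a factor of order $\sqrt{t/q}$ each. \emph{Walls} are places where neighbouring sites are paired differently, and they cost about $e^{-\eps}$ per time step.

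Suppose that a region of space-time is surrounded by rigidly paired gates and does not wind around the time direction. Unitarity then allows the gates inside it to be paired in the same way, one after another, without changing the average. All other pairings of the interior must therefore sum to zero. The clusters of defects that survive either wind around time, at a cost of about $e^{-\nu\eps t}$ or less, or extend over a distance comparable with $L$.

For $t\ll\sqrt q$ most sites carry no marks, and a cluster expansion in space gives Theorem~\ref{thm1}. For $t\gg\sqrt q$ a typical site carries many marks, and the cancellation is needed simultaneously inside domains with different translations. These domains can be nested in one way on the forward path and in another way on the backward path. We deal with this by cancelling regions in decreasing order of size. A Peierls estimate for the remaining diagrams gives Theorem~\ref{thm2}.

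Several ingredients have precedents. The picture of local pairing is from Refs.~\cite{CDC,GC}, and a semiclassical version appears in Ref.~\cite{KFB}. Cancellation of corrections to the diagonal approximation is familiar from periodic orbit theory \cite{Muller}. Separating a gate and its conjugate into a paired part and a remainder is central to work on the entanglement membrane \cite{ZN} and on strong asymptotic freeness \cite{BC}. The treatment of walls that extend cheaply in time but move at high cost follows the spirit of contour methods for quantum spins \cite{BKU}. What is added here is an exact form of the cancellation for the Floquet average, with estimates uniform in the volume.

The closest rigorous results for large systems concern dual-unitary circuits, for which the ramp is known at fixed $t$ as $L\to\infty$, even at small local dimension \cite{BKP}. A ramp has also been proved for a specially constructed static Hamiltonian \cite{Ippoliti}. Stability away from dual unitarity has been examined perturbatively \cite{Riddell}. Our results need large $q$, but they use no dual unitarity, hold at any nonzero coupling and in every dimension, and resolve a Thouless time that grows with $L$.

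Some questions are left open. We do not reach times beyond $cq$, which is far below the many-body Heisenberg time $q^V$, nor the values $q=2,3$ used in simulations. For $t\gg\sqrt q$ we bound the departure from RMT but do not find its asymptotic form. Finally, both theorems concern times above a constant, so they do not describe the ordering transition in $d\ge2$.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

The proofs are arranged as follows:
\begin{itemize}
\item An exact expansion of $K_k(t)$, with bounds on its terms.
\item The cancellation due to unitarity.
\item The proof of Theorem~\ref{thm1}, by a cluster expansion in space.
\item The proof of Theorem~\ref{thm2}, by a contour estimate in space-time.
\item The proof of the Corollary.
\end{itemize}
The constant $C$ may change from line to line. Distances are measured in the maximum norm.

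\section{Diagrammatic expansion at finite $q$}

Let $T$ be a disjoint union of $k$ circles $\Z_t$, with $t\ge2$. Put $n=kt$ and assume $2n\le q$. Let $S:r\mapsto r+1$ be the shift on $T$. Exactly $k!\,t^k$ permutations of $T$ commute with $S$. Inserting basis states gives
\begin{equation}\label{paths}
(\Tr W^t)^k=\sum_a\ \prod_{x,r}[U_x]_{a_x(r),a_x(r-1)}\prod_{xy,r}\exp\big(i\varphi^{xy}_{a_x(r),a_y(r)}\big).
\end{equation}
We call the factor of $U_x$ at time $r$ the \emph{forward gate} $(x,r)$. The complex conjugate of (\ref{paths}) has labels $b$ and \emph{backward gates}. Let $Q_{xy}(a)$ be the $q\times q$ array that counts how often each pair of labels occurs as $(a_x(r),a_y(r))$. The average over phases produces the factor
\begin{equation}
B=\prod_{xy}\exp\Big(-\frac\eps2\|Q_{xy}(a)-Q_{xy}(b)\|_2^2\Big).
\end{equation}

Fix a linear order on $T$. A \emph{word} $\omega$ is a possibly empty sequence of transpositions $(r_1\,r_1'),\dots,(r_l\,r'_l)$ with $r_i<r_i'$ and $r_1'\le\dots\le r_l'$. Write $|\omega|=l$ for its length and $\bar\omega$ for its product. The Weingarten formula \cite{CS}, with the expansion of Ref.~\cite{MN}, states that for $q\ge n$
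\begin{equation}\label{Wg}
\Big\langle\prod_{r\in T}U_{i(r),j(r)}U^*_{i'(r),j'(r)}\Big\rangle
=q^{-n}\sum_{\sigma,\omega}(-q)^{-|\omega|}\prod_{r\in T}\delta_{i(r),i'(\sigma r)}\,\delta_{j(r),j'(\sigma\bar\omega r)} .
\end{equation}
Here $\sigma$ runs over permutations of $T$, and the series converges absolutely.

A \emph{diagram} $\Delta$ is a choice of $(\sigma_x,\omega_x)$ at each site. The deltas in (\ref{Wg}) impose $b_x=a_x\circ\sigma_x^{-1}$ and require $a_x$ to be constant on the cycles of
\begin{equation}\label{rho}
\rho_x=\sigma_x^{-1}S^{-1}\sigma_x\bar\omega_xS .
\end{equation}
Write $|\rho|$ for $n$ minus the number of cycles of $\rho$. Then
\begin{equation}\label{expansion}
K_k(t)=\sum_\Delta w(\Delta),\qquad w(\Delta)=\mathbb E_\Delta[B]\prod_x(-1)^{|\omega_x|}q^{-|\omega_x|-|\rho_x|},
\end{equation}
where $\mathbb E_\Delta$ gives independent uniform labels to all cycles of all the $\rho_x$.

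Two consequences of (\ref{rho}) will be used often. First, $(\omega_x,\rho_x)$ determines $\sigma_x^{-1}S\sigma_x$. It therefore determines $\sigma_x$ up to left multiplication by a permutation commuting with $S$. Second, if $r+1$ does not occur in $\omega_x$, then
\begin{equation}\label{step}
\rho_x(r)=r\quad\Longleftrightarrow\quad\sigma_x(r+1)=\sigma_x(r)+1 .
\end{equation}

Let $D(\omega,\rho)$ be the set of times that occur in $\omega$ or are moved by $\rho$. A \emph{mark} is a point $(x,r)$ with $r\in D(\omega_x,\rho_x)$. A \emph{wall} is a bond $xy$ and a time $r$ with $\sigma_x(r)\ne\sigma_y(r)$. Its ends are $(x,r)$ and $(y,r)$. A bond without walls contributes $1$ to $B$. Set
\begin{equation}
A=e^{2d\eps},\qquad\eps'=\eps-2A^2n/q,\qquad v=4\sqrt{n/q}.
\end{equation}

\begin{lemma}\label{weights}
(a) A diagram with $m$ marks and $N$ walls has $0<\mathbb E_\Delta[B]\le A^me^{-\eps'N}$.

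(b) If $z\ge1$ and $2z^2n\le q$, the sum of $q^{-|\omega|-|\rho|}z^{|D(\omega,\rho)|}$ over $(\omega,\rho)$ with $D(\omega,\rho)\neq\emptyset$ is at most $e^{2z^2n^2/q}-1$.

(c) For each $D\subset T$, the sum of $q^{-|\omega|-|\rho|}$ over $(\omega,\rho)$ with $D(\omega,\rho)=D$ is at most $v^{|D|}$.
\end{lemma}

\begin{proof}
(a) Call $(x,r)$ repeated if $a_x(r)=a_x(r')$ for some $r'\ne r$. Take a wall with neither end repeated. The pair $(a_x(r),a_y(r))$ is counted once in $Q_{xy}(a)$. It is not counted in $Q_{xy}(b)$, since it could occur only at a time equal to both $\sigma_x(r)$ and $\sigma_y(r)$. The difference of the arrays has integer entries with sum zero, so its squared norm is at least twice the number of such walls on $xy$.

Let $Y_x$ be the set of times $r$ at which $(x,r)$ is an end of a wall, and let $p_x$ of these points be repeated. We have shown that $B\le e^{-\eps N}\prod_xA^{p_x}$. Reveal the labels at $x$, leaving until last those at the fixed points of $\rho_x$ in $Y_x$. Each of these last labels equals an earlier one with conditional probability at most $n/q$. Moreover $p_x$ is at most the number of marks at $x$ plus twice the number of these coincidences. Hence
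\[
\mathbb E_\Delta[A^{p_x}]\le A^{|D(\omega_x,\rho_x)|}(1+A^2n/q)^{|Y_x|}.
\]
Different sites are independent and $\sum_x|Y_x|\le2N$, which proves (a).

(b), (c) For words and permutations on a set of $l$ times, and $0\le p\le1/(2l)$,
\[
\sum_{\omega,\rho}p^{|\omega|+|\rho|}=\prod_{i=1}^{l-1}\frac{1+ip}{1-ip}\le e^{2pl^2}.
\]
Also $|D(\omega,\rho)|\le2(|\omega|+|\rho|)$. Taking $l=n$ and $p=z^2/q$ gives (b). Taking $l=|D|$ and $p=1/(2n)$ bounds the sum in (c) by $(2n/q)^{|D|/2}e^{|D|}\le v^{|D|}$.
\end{proof}

At fixed $t$ and $L$, only diagrams without marks survive as $q\to\infty$. For $k=1$ they give the Potts model of Ref.~\cite{CDC}.

We also need a simple fact about the lattice. For $L\ge L_0$, \emph{the ends of any bond $xy$ are joined by $\nu$ bond-disjoint paths within distance $2$ of $\{x,y\}$.} For $d=1$ take the bond itself. For $d\ge2$ and $y=x+e_1$, take the bond, the $2d-2$ paths of length three, and the path with steps $-e_1,e_2,e_2,e_1,e_1,e_1,-e_2,-e_2,-e_1$.

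\section{Cancellation due to unitarity}

A \emph{pair} $(x;r,r')$ consists of the forward gate $(x,r)$ and the backward gate $(x,r')$. A \emph{matching} is a set of pairs, no two of which share a gate. Every diagram defines a matching
\[
M(\Delta)=\{(x;r,\sigma_xr):\ r\text{ does not occur in }\omega_x\}.
\]
For a set $P$ of pairs, let $Z(P)$ be the sum of $w(\Delta)$ over diagrams with $P\subset M(\Delta)$. It vanishes unless $P$ is a matching. If $P$ is a matching, then $Z(P)$ is the original ensemble average with the replacement
\begin{equation}\label{contract}
U_{ij}U^*_{i'j'}\longrightarrow q^{-1}\delta_{ii'}\delta_{jj'}
\end{equation}
made for each pair in $P$. Indeed, the words that avoid the matched times are exactly the words on the other times, and (\ref{Wg}) applies to the remaining gates.

Space-time $\Lambda\times T$ consists of $k$ disconnected copies of $\Lambda\times\Z_t$. Two points in one copy are \emph{adjacent} if their distance is $1$, and connectedness in space-time refers to this relation. The boundary $\partial R$ is the set of points outside $R$ that are adjacent to $R$. A \emph{slice} is a set $\Lambda\times\{r\}$.

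An \emph{alignment} $\theta$ is a bijection from one circle of $T$ to one circle of $T$ that commutes with $S$. It is determined by its value at a single time. For $R$ in the copy on which $\theta$ is defined, put
\[
[R]_\theta=\{(x;r,\theta r):(x,r)\in R\}.
\]
A pair \emph{conflicts} with $[R]_\theta$ if it is not in $[R]_\theta$ but shares a gate with one of its members.

\begin{lemma}\label{cancel}
Let $R$ lie in the copy on which $\theta$ is defined, and let it miss a slice of that copy. Let $F$ be a function of matchings. Suppose that, on matchings containing $[\partial R]_\theta$, it is unchanged by deleting all pairs that conflict with $[R]_\theta$. Then
\[
\sum_{\Delta:\ [\partial R]_\theta\subset M(\Delta),\ [R]_\theta\not\subset M(\Delta)}w(\Delta)\,F(M(\Delta))=0 .
\]
\end{lemma}

\begin{proof}
On matchings $M\supset[\partial R]_\theta$, the function $F$ is a linear combination of indicators $\mathbf 1[P\subset M]$, where $P$ contains $[\partial R]_\theta$ and no conflicting pair. It suffices to show that $Z(P)=Z(P\cup[R]_\theta)$ for such $P$. If $P$ is not a matching, both sides vanish. Otherwise $P\cup[R]_\theta$ is a matching too.

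Add the missing pairs of $[R]_\theta$ in order of time, starting after a slice that $R$ misses. When we reach $(x,r)$, the replacement (\ref{contract}) has been made at $(y,r-1)$, with alignment $\theta$, for $y=x$ and for each neighbour $y$ of $x$. Thus $a_y(r-1)=b_y(\theta r-1)$ at all these sites. On each bond at $x$, the forward phase at time $r-1$ cancels the backward phase at time $\theta r-1$. The common label $j=a_x(r-1)=b_x(\theta r-1)$ now occurs only in the two gates of the new pair. Since
\[
\sum_jU_{ij}U^*_{i'j}=\delta_{ii'}=\sum_jq^{-1}\delta_{ii'},
\]
making the replacement (\ref{contract}) for this pair changes nothing.
\end{proof}

\section{Spectral form factor for $t\ll\sqrt q$}

Here we prove Theorem~\ref{thm1}. We have $k=1$ and $n=t$. Put $\mu=te^{-\nu\eps t}$, so that $\mu\le u$ and $V\mu\le2X$. For small $u_0$ we have $\eps'>0$ and $e^{-\eps't}\le2e^{-\eps t}$.

\emph{Polymer representation.} Write $\sigma_x(r)=\sigma_x^\circ(r)+s_x$ with $\sigma_x^\circ(0)=0$. Call $(\sigma_x^\circ,\omega_x)$ the \emph{shape} at $x$. It determines $\rho_x$ and is determined by $(\omega_x,\rho_x)$. A site is \emph{trivial} if it has no marks, which means that $\sigma^\circ_x$ is the identity and $\omega_x$ is empty. The weight depends on the $s_x$ only through $g_{xy}=s_y-s_x$.

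Call an antisymmetric $\Z_t$-valued field $g$ on bonds \emph{closed} if it sums to zero around each plaquette. For $d=1$ this is no condition. The sum of a closed field along a lattice line around the torus depends only on the direction of the line. These sums form a vector $H(g)\in\Z_t^d$, and $g$ is a gradient exactly when $H(g)=0$. If a closed field is nonzero on $xy$, it is nonzero somewhere on each of the $\nu$ paths above. In particular, it is nonzero on at least $\nu$ bonds.

A \emph{configuration} is a choice of shapes and of a closed field $g$. Define its walls and weight as before, using $\sigma_x^\circ$ and $\sigma_y^\circ+g_{xy}$ on the bond $xy$. Lemma~\ref{weights}(a) still holds, because its bound on $B$ was obtained bond by bond. Each gradient comes from $t$ choices of $s$. Summing over the characters $\chi$ of $\Z_t^d$, we get
\begin{equation}\label{fourier}
K(t)=t^{1-d}\sum_\chi\Xi_\chi,\qquad\Xi_\chi=\sum_{\rm configurations}\chi(H(g))\,w .
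\end{equation}

The \emph{support} of a configuration consists of the nontrivial sites, together with the ends of all bonds that join two trivial sites and have $g\ne0$. Every bond with a wall, and every bond with $g\ne0$, has an end in the support. A \emph{polymer} is a nonempty set $\Gamma\subset\Lambda$ connected by steps of length at most $2$. Two polymers are compatible if their distance exceeds $2$.

The support splits uniquely into compatible polymers. No plaquette meets two of them, and the bonds touching different polymers involve the labels of disjoint sets of sites. Hence the closedness condition, the weight and $\chi(H(g))$ all factorize. It follows that $\Xi_\chi$ is the sum of $\prod\zeta_\chi(\Gamma)$ over compatible families, where $\zeta_\chi(\Gamma)$ is the sum of $\chi(H(g))w$ over configurations with support exactly $\Gamma$.

\emph{Cancellation.} Call a time \emph{blank} if it carries no wall and occurs in no word. We claim that, for $\Gamma\ne\Lambda$, the configurations with a blank time contribute zero to $\zeta_\chi(\Gamma)$.

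If $r$ is blank, then $g_{xy}=\sigma_x^\circ(r)-\sigma_y^\circ(r)$, so $H(g)=0$. Fix $x_0\notin\Gamma$. The configuration comes from exactly one diagram with $\sigma_{x_0}=\mathrm{id}$, and the matching of this diagram contains $[\Lambda\times\{r\}]_{\rm id}$. Conversely, suppose that the matching of a diagram contains this set. Then $r$ is blank and every trivial site has $\sigma_x=\mathrm{id}$. The support is therefore the set of $x$ for which $[\{x\}\times T]_{\rm id}\not\subset M(\Delta)$.

Group these diagrams by the first $r\in\{0,\dots,t-1\}$ with $[\Lambda\times\{r\}]_{\rm id}\subset M(\Delta)$. Apply Lemma~\ref{cancel} with $\theta=\mathrm{id}$ and with $R$ the complement of this slice. The conditions that $r$ is first and that the support is $\Gamma$ involve only pairs with alignment $\mathrm{id}$, and these never conflict with $[R]_{\rm id}$. Since $\Gamma\neq\emptyset$, we always have $[R]_{\rm id}\not\subset M(\Delta)$. Each group thus sums to zero, as claimed.

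In the remaining configurations, every time without a mark carries a wall. The walls at time $r$ are the bonds on which the closed field $g_{xy}+\sigma_y^\circ(r)-\sigma_x^\circ(r)$ is nonzero. Consequently
\begin{equation}\label{cost1}
N\ge\nu(t-m).
\end{equation}

\emph{Polymer weights.} Call a bond \emph{heavy} if it is free of walls at fewer than $t/(2\nu+2)$ times, and \emph{light} otherwise. Suppose there are $j$ nontrivial sites and $f$ heavy bonds. A bond between trivial sites is light only if $g=0$ on it, so $|\Gamma|\le j+2f$. Given $\Gamma$, the nontrivial sites and heavy bonds can be chosen in at most $C^{|\Gamma|}$ ways.

Fix also the shapes. On a given bond, each time is free of a wall for exactly one value of $g_{xy}$. So at most $2\nu+2$ values make the bond light, and there are at most $C^j$ choices of $g$ on all light bonds together. Two closed fields that differ on fewer than $\nu$ bonds coincide. Hence there are at most $t^{(f-\nu+1)_+}$ ways to complete $g$ on the heavy bonds, where $l_+=\max(l,0)$.

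If $f\ge\nu+1$, then
\[
N\ge\frac{2\nu+1}{2\nu+2}\,ft\ge\nu t+\frac{(f-\nu)t}2 .
\]
Together with (\ref{cost1}), this gives $N\ge\nu t-\nu m+(f-\nu)_+t/2$ for all remaining configurations with $\Gamma\ne\Lambda$. Apply Lemma~\ref{weights}(a), and sum over shapes using Lemma~\ref{weights}(b) with $z=Ae^{\nu\eps}$. For given $\Gamma$, $j$ and $f$, the total absolute weight is at most
\begin{equation}\label{jf}
C^{|\Gamma|}\mu\,(t^2/q)^j\,(te^{-\eps t/2})^{(f-\nu)_+}\le C^{|\Gamma|}\mu\,u^{\,j+(f-\nu)_+}.
\end{equation}
The last exponent is at least $|\Gamma|/2-\nu$.

For $\Gamma=\Lambda$ we use no cancellation. We have $N\ge ft/2$, and there are at most $t^f$ choices on heavy bonds. Since $j+f\ge V/2$, the total absolute weight is at most $C^Vu^{V/2}$. Because $t\le V$, this is at most $C^V\mu u^{V/4}$ when $u_0^{1/4}\le e^{-\nu\eps}$.

Write $\zeta_\chi=\zeta_\chi^0+\zeta_\chi^1$, where $\zeta^0_\chi$ collects the configurations with $j=0$ and $f\le\nu$. We have shown that
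\begin{equation}\label{z1}
|\zeta^1_\chi(\Gamma)|\le C^{|\Gamma|}\mu\,u^{\max(1,\,|\Gamma|/4-\nu)} .
\end{equation}

In $\zeta^0_\chi$ all sites are trivial and $g$ is nonzero on exactly $\nu$ bonds. For $d=1$ this is a single bond, and $H(g)$ is the value of $g$ there. For $d\ge2$ the $\nu$ bonds lie on the $\nu$ paths, and hence in a box of bounded size. Then $H(g)=0$, and $g$ is the gradient of a function $s$ that vanishes outside the box. Every lattice line meeting $\{s\ne0\}$ contains two bonds with $g\ne0$, so there are at most $d$ such lines. Two distinct sites lie on at least $2d-1>d$ lines. Thus $s$ is nonzero at a single site.

In either case there are $V(t-1)$ of these configurations. With probability $1-O(t^2/q)$ no label is repeated at any site involved, and then $B=e^{-\nu\eps t}$. Lemma~\ref{weights}(a) supplies a matching upper bound. Each configuration therefore has weight $e^{-\nu\eps t}[1+O(u)]$.

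At most $C^l$ polymers of size $l$ contain a given site. For small $u_0$ we conclude that
\begin{equation}\label{zsum}
\sum_{\Gamma\ni x}|\zeta_\chi(\Gamma)|e^{|\Gamma|}\le C\mu,\qquad
\sum_\Gamma\zeta_\chi(\Gamma)=X_\chi+O(uX).
\end{equation}
Here $X_\chi=X$, except that $X_\chi=-X/(t-1)$ when $d=1$ and $\chi\ne1$.

\emph{Cluster expansion.} We use the Koteck\'y--Preiss theorem in the following form \cite{KP}. Consider the convex set of complex weights $\zeta$ such that, for every polymer $\Gamma$,
\[
\sum_{\Gamma'\text{ incompatible with }\Gamma}|\zeta(\Gamma')|e^{|\Gamma'|}\le|\Gamma| .
\]
On this set the Taylor series of $\ln\Xi(\zeta)$ about $0$ converges absolutely, and $|\partial\ln\Xi/\partial\zeta(\Gamma)|\le e^{|\Gamma|}$.

By (\ref{zsum}), the theorem applies to $\lambda\zeta_\chi$ for complex $|\lambda|\le1/(C\mu)$, and gives $|\ln\Xi(\lambda\zeta_\chi)|\le V$ on this disc. The coefficient of $\lambda$ is $\sum_\Gamma\zeta_\chi(\Gamma)$. By Cauchy's estimates, the higher terms sum to $O(V\mu^2)=O(uX)$ at $\lambda=1$. Hence
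\begin{equation}
\ln\Xi_\chi=X_\chi+O(uX).
\end{equation}
For $d=1$, substitution in (\ref{fourier}) proves (\ref{K1}).

For $d\ge2$ we must also exclude cancellation between the terms of (\ref{fourier}). A field with $H(g)\ne0$ is nonzero on each of $L^{d-1}$ parallel lines. So $\zeta_\chi(\Gamma)=\zeta_1(\Gamma)$ unless $|\Gamma|\ge L$. By the derivative bound and (\ref{z1}),
\[
|\ln\Xi_\chi-\ln\Xi_1|\le V\mu\sum_{l\ge L}C^lu^{l/4-\nu}=O(\mu u),
\]
provided $L_0\ge8(\nu+1)$ and $u_0$ is small. Thus $K(t)=t\,\Xi_1[1+O(\mu u)]$, which proves (\ref{Kd}). \qed

\section{Spectral form factor and its moments for $t$ up to order $q$}

Here we prove Theorem~\ref{thm2}. A \emph{droplet} $(R,\theta)$ is an alignment $\theta$ together with a nonempty set $R$, in the copy on which $\theta$ is defined, such that $R$ and $\partial R$ are connected, $R$ misses a slice of that copy, and $|R|<Vt/2$. The droplet is \emph{unfilled} in a matching $M$ if $[\partial R]_\theta\subset M$ but $[R]_\theta\not\subset M$. A diagram is \emph{reduced} if its matching has no unfilled droplet.

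\begin{lemma}\label{sieve}
$K_k(t)$ equals the sum of $w(\Delta)$ over reduced diagrams.
\end{lemma}

\begin{proof}
List all droplets in order of non-increasing $|R|$. We show that the diagrams whose first unfilled droplet is $(R,\theta)$ sum to zero. Let $M\supset[\partial R]_\theta$ be a matching, and obtain $M'$ from it by deleting the pairs that conflict with $[R]_\theta$. By Lemma~\ref{cancel}, it is enough to check that an earlier droplet $(R',\theta')$ is unfilled in $M$ if and only if it is unfilled in $M'$.

If $\theta'=\theta$, no relevant pair is deleted. If $[\partial R']_{\theta'}\not\subset M$, the droplet is unfilled in neither matching. So assume that $\theta'\ne\theta$ and $[\partial R']_{\theta'}\subset M$. Different alignments have no pair in common, and $M$ is a matching. Hence $\partial R$ and $\partial R'$ are disjoint.

We claim that $\partial R'$ also misses $R$. Otherwise, being connected and disjoint from $\partial R$, it lies in $R$. The connected set $\partial R$ either lies in $R'$ or misses $R'$. In the first case $R\cup R'$ has empty boundary and is a whole copy, contrary to $|R|+|R'|<Vt$. In the second case the connected set $R'\cup\partial R'$ lies in $R$, contrary to $|R'|\ge|R|$. This proves the claim. It follows that the connected set $R\cup\partial R$ either lies in $R'$ or misses $R'$.

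The same reasoning applies to the images $\theta R$ and $\theta'R'$ among the backward gates. Each deleted pair has its forward gate in $R$ or its backward gate in $\theta R$. Therefore $[\partial R']_{\theta'}\subset M'$. If $R$ misses $R'$ and $\theta R$ misses $\theta'R'$, then no pair of $[R']_{\theta'}$ is deleted, and we are done. Otherwise some pair of $[\partial R]_\theta$, which belongs to both $M$ and $M'$, conflicts with $[R']_{\theta'}$. Then $(R',\theta')$ is unfilled in both.
\end{proof}

Call marks and ends of walls \emph{defect points}. Take all points within distance $1$ of a defect point. The connected components of this set, each with the marks and walls it contains, are the \emph{contours}. Defect points at distance at most $3$ lie in the same contour, and the defect points of one contour are linked by such steps. A contour is \emph{long} if it meets every slice of its copy. It is \emph{wide} if its projection on some spatial axis has at least $L/2$ points.

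\begin{lemma}\label{geometry}
Every contour of a reduced diagram is long or wide. A long contour with $m$ marks and $N$ walls satisfies $N\ge\nu(t-3m)$.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is neither long nor wide. Its coordinate projections are proper arcs, and we identify their product with a box in $\Z^{d+1}$. Let $R$ be $\gamma$ together with the finite components of its complement in $\Z^{d+1}$. Then $R$ lies in the box, and both $R$ and its complement are connected.

The boundary of $R$ in $\Z^{d+1}$ is connected. We recall the argument of Ref.~\cite{Timar}. If the boundary split into two nonempty, mutually non-adjacent parts, the edges from $R$ to the first part would meet every triangle an even number of times. Triangles generate the cycles of this graph modulo $2$, so the same would hold for every cycle. But there is a cycle that leaves $R$ once through the first part and returns through the second.

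Back on the torus, this boundary maps onto $\partial R$, which is therefore connected. Also $R$ misses a slice and $|R|<Vt/2$. Every point of $\partial R$ is adjacent to $\gamma$ and outside it, so no defect point lies within distance $1$ of $\partial R$.

Assign to each point $(x,r)$ the alignment that sends $r$ to $\sigma_x(r)$. By (\ref{step}) and the definition of a wall, it is unchanged by a unit step along an axis between points that are not defect points. Two adjacent points of $\partial R$ are joined by such steps within a unit cube. The alignment thus has a constant value $\theta$ on $\partial R$, and $[\partial R]_\theta\subset M(\Delta)$.

Since $\Delta$ is reduced, $[R]_\theta\subset M(\Delta)$. A defect point $(x,r)$ of $\gamma$ lies in $R$ together with all adjacent points. So it is not the end of a wall, neither $r$ nor $r+1$ occurs in $\omega_x$, and $\rho_x(r)=r$ by (\ref{step}). This is a contradiction.

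Now let $\gamma$ be long. For at least $t-3m$ times $r$, it has no mark at $r-1$, $r$ or $r+1$. It then has a wall at one of these three times, and by (\ref{step}) the same bond has a wall at time $r$. Each of the $\nu$ paths joining the ends of that bond contains a wall at time $r$. All these walls belong to $\gamma$.
\end{proof}

Since $\eps$ may be small, we need to know that walls carry little entropy. A \emph{run} is a maximal set of walls on one bond at consecutive times. By (\ref{step}), a run that is not a full circle has a mark at one end of its bond, at its last time or the following time. One mark accounts for at most $4d$ runs. The number $h$ of runs in a contour therefore satisfies
\begin{equation}\label{runs}
h\le4dm+N/t .
\end{equation}

\begin{lemma}\label{count}
For each $\kappa\in(0,1)$ there are $C_\kappa$ and $t_\kappa$ such that, for $t\ge t_\kappa$, the number of possible contours with $m$ marks and $N$ walls is at most $nVC_\kappa^me^{\kappa N}$.
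\end{lemma}

\begin{proof}
Choose one defect point, in at most $nV$ ways, and explore the contour from it. Visit the known defect points in a fixed order. At each, ask about every possible mark or wall within distance $3$ that has not yet been found. Record $1$ if it belongs to the contour and $0$ otherwise. On finding a new wall, follow its run at once in both directions, recording $0$ for each further wall and $1$ when the run ends or closes.

The record determines the contour. After padding with zeros it has length $l=C(m+N)$, and it contains at most $J=(12d+1)m+3N/t$ ones, since $m+3h\le J$. For any $p\in(0,1]$, the number of such records is at most $p^{-J}(1+p)^l$. Choose $p$ with $Cp\le\kappa/2$, and then $t_\kappa$ with $p^{-3/t_\kappa}\le e^{\kappa/2}$.
\end{proof}

We can now sum over reduced diagrams. In a diagram without defect points, the words are empty and all $\sigma_x$ equal one permutation commuting with $S$. These $k!\,t^k$ diagrams are reduced and have weight $1$.

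Next fix the positions of all marks and walls, say $m$ and $N$ of them, and fix all the $(\omega_x,\rho_x)$. Choose the $\sigma_x$ along a spanning tree of $\Lambda$. There are at most $k!\,t^k$ choices at the root. If $\sigma_x$ is known and $y$ is a child of $x$, then $\sigma_y$ is known at each time without a wall on $xy$. The known permutation $\sigma_y^{-1}S\sigma_y$ has $k$ cycles of length $t$, and one value determines $\sigma_y$ on a whole cycle. Each undetermined cycle accounts for $t$ walls and allows at most $n$ choices. There are thus at most $k!\,t^kn^{N/t}$ choices in all.

By Lemma~\ref{weights}(a,c), the diagrams with these marks and walls have total absolute weight at most
\[
k!\,t^k\,(Av)^m\,n^{N/t}e^{-\eps'N}.
\]
Apart from the prefactor $k!\,t^k$, this is a product over contours. Lemma~\ref{sieve} now gives
\begin{equation}\label{peierls}
\left|\frac{K_k(t)}{k!\,t^k}-1\right|\le\exp\Big(\sum_\gamma(Av)^{m(\gamma)}n^{N(\gamma)/t}e^{-\eps'N(\gamma)}\Big)-1,
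\end{equation}
where $\gamma$ runs over the contours that occur in some reduced diagram.

Put $\kappa=\min(\eta,\eps,1)/(4\nu)$. From here on, constants may also depend on $\eta$. We have $n\le t^2$ and $n\le cq$. Taking $c$ small and $t_0$ large, we can make $v$ as small as we wish and ensure that $\eps'-(\ln n)/t\ge\eps-\kappa$. By Lemma~\ref{count}, the contours with given $m$ and $N$ contribute at most
\begin{equation}\label{mN}
nV(Cv)^me^{-(\eps-2\kappa)N}
\end{equation}
to the sum in (\ref{peierls}).

For long contours, Lemma~\ref{geometry} gives
\[
e^{-(\eps-2\kappa)N}\le e^{-\kappa N}e^{-(\eps-3\kappa)\nu(t-3m)} .
\]
For small $c$ the sums over $m$ and $N$ are convergent geometric series. The total is at most $CnVe^{-(\eps-3\kappa)\nu t}$. For large $t_0$ this is at most $Ve^{-(\nu\eps-\eta)t}$.

For wide contours, each mark or run contributes at most four points to a spatial projection. So $L/2\le4(m+h)$, and (\ref{runs}) gives
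\[
1\le e^{-2L}\,e^{16(4d+1)m+16N/t}.
\]
Multiply (\ref{mN}) by the right-hand side. For small $c$ and large $t_0$ the sums again converge. The total is at most $CnVe^{-2L}$, which is at most $ne^{-L}$ for $L\ge L_0$.

By Lemma~\ref{geometry} there are no other contours. Substituting the two bounds in (\ref{peierls}) proves (\ref{Kk}). \qed

\section{Thouless time and distribution of the trace}

Here we prove the Corollary. Since $L\ge2\ln q$, the term $kte^{-L}$ in (\ref{Kk}) is $O(1/q)$.

(i) For $t\ge3\ln V/(\nu\eps)$ use (\ref{ramp}). The smaller times in the stated range are $o(q)$. We may therefore apply Theorem~\ref{thm2} to them with a fixed $\eta<\nu\eps(1-1/\beta)$, for which $Ve^{-(\nu\eps-\eta)t}\to0$ uniformly.

If $t=o(q)$, the same choice of $\eta$ gives $K_k(t)/t^k\to k!$ for each fixed $k$. Moments with unequal powers of $\Tr W^t$ and its conjugate vanish, because the law of $U_x$ is invariant under multiplication by a phase. All moments of $\Tr W^t/\sqrt t$ thus converge to those of a standard complex Gaussian, which is determined by its moments.

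(ii) By (i), we have $|K(t)/t-1|\le1/2$ for $2\ln V/(\nu\eps)\le t\le cq$ and large $q$. Consider the interval $\ln V/(2\nu\eps)\le t\le2\ln V/(\nu\eps)$. On it $t\le V$ and $u\to0$ uniformly, so Theorem~\ref{thm1} applies. Also $X$ is decreasing in $t$ there.

Where $X\le1/4$, Eqs.~(\ref{Kd}) and (\ref{K1}) give $|K(t)/t-1|\le1/2$ for large $q$. Where $X\ge2\ln t$, they give
\[
K(t)\ge e^{0.9X}-te^{0.1X}\ge t^{1.6}-t\ge2t .
\]
Both $X=1/4$ and $X=2\ln t$ are reached at $\nu\eps t=\ln V+(1+o(1))\ln\ln V$. This proves (\ref{tTh}). \qed

\end{document}
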